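\documentclass[a4paper]{article}

\usepackage{geometry}
\usepackage{parskip}
\usepackage{amssymb,amsthm,amsmath}
\usepackage{enumerate}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\mR}{\mathbb{R}}
\newcommand{\mC}{\mathbb{C}}
\newcommand{\mM}{\mathbb{M}}
\newcommand{\mP}{\mathbb{P}}
\newcommand{\mU}{\mathbb{U}}
\newcommand{\mA}{\mathbb{A}}
\newcommand{\AU}{{\mathbb{A}\mathbb{U}_n}}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Geodesics on strictly accretive matrices via pinching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ringh and Qiu equipped the matrices with positive definite Hermitian part with a family of Finsler metrics, each built from two unitarily invariant norms and a product function. They determined a geodesic between any two points, and its length. We give a short, self-contained proof of their theorem. The lower bound on lengths comes from one inequality for curves of normal matrices with no eigenvalue in $(-\infty,0]$. It is proved by looking at diagonal entries in an eigenbasis, and it covers the positive definite factor and the unitary factor of the manifold at the same time. The two norms need not be smooth.
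\end{abstract}

\section{Introduction}

Let $z(t)$ be a curve in the open right half-plane, and measure its speed by $|\dot z/z|$. Since $\dot z/z$ is the derivative of $\log z$, the length of the curve is at least $|\log z(1)-\log z(0)|$, with equality when $\log z$ moves uniformly along a segment. For a curve of matrices $M(t)$, the derivative of $\log M$ is in general different from $M^{-1/2}\dot M M^{-1/2}$. However, in a basis that diagonalizes $M(t)$ the two have the same diagonal. We show that for normal matrices this is enough to carry out the scalar argument, and we use it to reprove the main theorem of Ringh and Qiu \cite[Thm.~4.4]{RQ}.

That theorem concerns the strictly accretive matrices, which the symmetric polar decomposition \cite{WCKQ} splits into a positive definite factor and a unitary factor. The proof in \cite{RQ} draws on four separate results. Shortest curves of positive definite matrices are taken from \cite[Sec.~6.4]{BhatiaPD}, where they rest on the exponential metric increasing property. Shortest curves of unitary matrices are taken from \cite{ALR,ALV}, and the proof for general norms in \cite{ALV} uses Thompson's theorem on products of exponentials. The unitary curve is kept accretive by repeated bisection with Drury's geometric mean \cite{Drury}. The factors are then joined by a theorem of Okada on product manifolds \cite{Okada}. Here, Proposition~\ref{prop:key} replaces the first two results, one integral formula replaces the third, and Jensen's inequality replaces the fourth.

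The closest earlier argument is Larotonda's Gauss lemma for Lie groups with an invariant norm \cite[Sec.~4]{Lar19}; see \cite[Lem.~2.5 and 2.6]{Lar26} for the unitary group. There one chooses a norming functional of the logarithm, shows that it annihilates commutators with the logarithm, and applies it to the differential of the exponential map. The idea of estimating only the growth of the norm of the logarithm comes from that lemma. The role of diagonal entries in an eigenbasis is also classical, for instance in Kato's proof of Lidskii's theorem \cite[Sec.~II.6]{Kato}. What we add is that a \emph{backward} difference quotient reduces the estimate to the pinching inequality and the triangle inequality. This needs no norming functionals, no perturbation theory for eigenvalues and no majorization, and it makes no distinction between positive definite and unitary matrices.

The paper is arranged as follows. Section~\ref{sec:background} fixes notation and proves the integral formula. In Section~\ref{sec:manifold} the same formula yields the product structure of the manifold. Section~\ref{sec:geodesics} contains the inequality for normal curves and the proof of the theorem, and Section~\ref{sec:conclusions} concludes. A scalar computation on product functions is placed in Appendix~\ref{app}.

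\section{Background and notation}\label{sec:background}

We write $\mR_+=[0,\infty)$, and $\mM_n$, $\mP_n$, $\mU_n$ for the complex, the positive definite and the unitary $n\times n$ matrices. The vectors $\lambda(Y)$, $\varphi(Y)$ and $\sigma(Y)$ list the eigenvalues of $Y$, their angles in $(-\pi,\pi]$, and the singular values of $Y$. A symmetric gauge function $\Phi$ is a norm on $\mR^n$ that is invariant under permutations and sign changes of the coordinates, and $\|Y\|_\Phi=\Phi(\sigma(Y))$ is the associated unitarily invariant norm \cite[Thm.~IV.2.1]{BhatiaMA}.

Let $\Delta(Y)$ be the diagonal part of $Y$. It is the average of $SYS$ over the $2^n$ unitary matrices $S=\diag(\pm1,\dots,\pm1)$, which gives the well-known \emph{pinching inequality}
\begin{equation}\label{eq:pinch}
\|\Delta(Y)\|_\Phi\le\|Y\|_\Phi .
\end{equation}

Let $\Omega_n\subset\mM_n$ be the open set of matrices with no eigenvalue in $(-\infty,0]$. For $M\in\Omega_n$, the principal logarithm $\log M$ and the powers $M^t=e^{t\log M}$ are given by the holomorphic functional calculus. They are smooth in $M$, they respect similarity, and they are normal if $M$ is normal. The logarithm is Hermitian if $M$ is positive definite, and skew-Hermitian if $M$ is unitary.

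\subsection{Strictly accretive matrices and their geometric means}

Put $\mA_n=\{A\in\mM_n : A+A^*\in\mP_n\}$, the set of strictly accretive matrices, and $\AU=\mA_n\cap\mU_n$. The set $\mA_n$ is an open convex cone, stable under adjoints and congruences. Its elements have their eigenvalues in the open right half-plane. It is also stable under inversion, because $A^{-1}+A^{-*}=A^{-1}(A+A^*)A^{-*}$, where $A^{-*}=(A^*)^{-1}$.

The next lemma is known; see \cite{Drury} for $t=1/2$ and \cite{RMF} for general weights.

\begin{lemma}\label{lem:mean}
If $A,B\in\mA_n$, then $A^{-1}B\in\Omega_n$ and $A(A^{-1}B)^t\in\mA_n$ for all $t\in[0,1]$. For $0<t<1$,
\begin{equation}\label{eq:mean}
A(A^{-1}B)^t=\frac{\sin\pi t}{\pi}\int_0^\infty (A^{-1}+sB^{-1})^{-1}s^{t-1}\,ds .
\end{equation}
\end{lemma}

\begin{proof}
For $s\ge0$ the matrix $A^{-1}B+sI=A^{-1}(B+sA)$ is invertible, so $A^{-1}B\in\Omega_n$. For $0<t<1$, Euler's integral
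\[
z^t=\frac{\sin\pi t}{\pi}\int_0^\infty(1+sz^{-1})^{-1}s^{t-1}\,ds
\]
converges locally uniformly on $\mC\setminus(-\infty,0]$. Substituting $z=A^{-1}B$ and multiplying by $A$ on the left gives \eqref{eq:mean}. The integrand in \eqref{eq:mean} has positive definite Hermitian part, and hence so does the integral. For $t=0$ and $t=1$ the matrix in question is $A$ and $B$, respectively.
\end{proof}

\subsection{Finsler structures and geodesics}

By a Finsler structure $F$ on a manifold we mean a continuously varying norm on the tangent spaces. A piecewise smooth curve $\gamma$ on $[0,1]$ has length $\mathcal L(\gamma)=\int_0^1F(\gamma,\dot\gamma)\,dt$. As in \cite{RQ}, the geodesic distance $\delta$ between two points is the infimum of the lengths of such curves joining them, and a geodesic is a curve that attains the infimum.

The set $\mP_n$ is open in the Hermitian matrices and $\AU$ is open in $\mU_n$, so both are embedded submanifolds of $\mM_n$. Given symmetric gauge functions $\Phi_1$ and $\Phi_2$, they carry the Finsler structures
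\begin{equation}\label{eq:factors}
F^{\Phi_1}_{\mP_n}(R,\dot R)=\|R^{-1/2}\dot R R^{-1/2}\|_{\Phi_1},
\qquad
F^{\Phi_2}_{\AU}(U,\dot U)=\|\dot U\|_{\Phi_2}.
\end{equation}
We denote the corresponding distances by $\delta^{\Phi_1}_{\mP_n}$ and $\delta^{\Phi_2}_{\AU}$.

\section{The product structure of the strictly accretive matrices}\label{sec:manifold}

The metrics on $\mA_n$ are defined through the symmetric polar decomposition. Its existence and uniqueness are due to \cite[Thm.~3.1]{WCKQ}, and its smoothness to \cite[Prop.~3.3]{RQ}. All three follow from an explicit formula: the square of the positive factor is the geometric mean of $A$ and $A^*$.

\begin{proposition}\label{prop:polar}
Every $A\in\mA_n$ can be written in exactly one way as $A=PUP$ with $P\in\mP_n$ and $U\in\AU$. The map $A\mapsto(P^2,U)$ is a diffeomorphism from $\mA_n$ onto $\mP_n\times\AU$.
\end{proposition}

\begin{proof}
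Put $R=A(A^{-1}A^*)^{1/2}$. By Lemma~\ref{lem:mean},
\[
R=\frac1\pi\int_0^\infty(A^{-1}+sA^{-*})^{-1}s^{-1/2}\,ds\in\mA_n .
\]
The substitution $s\mapsto1/s$ interchanges $A$ and $A^*$ in the integral. Thus $R=R^*$, and so $R\in\mP_n$. Let $P=R^{1/2}$ and $U=P^{-1}AP^{-1}\in\mA_n$. Since $RA^{-1}R=A^*$, we have $U^{-1}=PA^{-1}P=P^{-1}A^*P^{-1}=U^*$. This proves existence.

Conversely, if $A=PUP$ with $P\in\mP_n$ and $U\in\AU$, then $A^{-1}A^*=(P^{-1}U^{-1}P)^2$. The eigenvalues of $U^{-1}$ have positive real part, so $(A^{-1}A^*)^{1/2}=P^{-1}U^{-1}P$ and $R=P^2$. This proves uniqueness. Finally, the formulas for $R$ and $U$ are smooth in $A$, and the inverse map $(R,U)\mapsto R^{1/2}UR^{1/2}$ is smooth from $\mP_n\times\AU$ to $\mA_n$.
\end{proof}

\section{The Finsler metrics on $\mA_n$ and their geodesics}\label{sec:geodesics}

We begin with the inequality that bounds lengths from below in both factors.

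\begin{proposition}\label{prop:key}
Let $M:[0,1]\to\Omega_n$ be a piecewise smooth curve of normal matrices with $M(0)=I$. For every symmetric gauge function $\Phi$,
\[
\|\log M(1)\|_\Phi\le\int_0^1\|M^{-1/2}\dot M M^{-1/2}\|_\Phi\,dt .
\]
\end{proposition}

\begin{proof}
Put $X=\log M$, $Y=M^{-1/2}\dot MM^{-1/2}$ and $r=\|X\|_\Phi$. The function $r$ is Lipschitz and $r(0)=0$. It therefore suffices to show that $\dot r(t)\le\|Y(t)\|_\Phi$ at each $t\in(0,1)$ where $r$ and $X$ are differentiable. Fix such a $t$. After conjugating the whole curve by a constant unitary matrix, we may assume that $X(t)=\diag(x_1,\dots,x_n)$.

The pinching inequality \eqref{eq:pinch} is an equality for $X(t)$. Hence, for $s<t$,
\[
r(t)-r(s)\le\|\Delta(X(t))\|_\Phi-\|\Delta(X(s))\|_\Phi\le\|\Delta(X(t)-X(s))\|_\Phi .
\]
Dividing by $t-s$ and letting $s\uparrow t$ gives $\dot r(t)\le\|\Delta(\dot X(t))\|_\Phi$.

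At time $t$, the derivative $\sum_{j=0}^{m-1}X^j\dot XX^{m-1-j}$ of $X^m$ has diagonal entries $m x_k^{m-1}\dot X_{kk}$. Summing the series for $M=e^X$ gives $\dot M_{kk}=e^{x_k}\dot X_{kk}$, that is, $\Delta(\dot X(t))=\Delta(Y(t))$. Using \eqref{eq:pinch} once more,
\[
\dot r(t)\le\|\Delta(Y(t))\|_\Phi\le\|Y(t)\|_\Phi . \qedhere
\]
\end{proof}

The two structures in \eqref{eq:factors} are combined by a function of the following kind.

\begin{definition}[\cite{Okada}, {\cite[Def.~4.2]{RQ}}]\label{def:product}
A \emph{product function} is a map $\Psi:\mR_+^2\to\mR_+$ which
\begin{enumerate}[i)]
\item vanishes at the origin and nowhere else,
\item is positively homogeneous of degree one,
\item is smooth on $\mR_+^2\setminus\{0\}$,
\item has partial derivatives $\partial_1\Psi$ and $\partial_2\Psi$ with no zero in $\mR_+^2\setminus\{0\}$,
\item is such that $\partial_1\Psi\,\partial_2\Psi-2\Psi\,\partial_1\partial_2\Psi$ has no zero in $\mR_+^2\setminus\{0\}$.
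\end{enumerate}
\end{definition}

For a product function $\Psi$, put $N(a,b)=\sqrt{\Psi(a^2,b^2)}$. By Lemma~\ref{lem:N} in the appendix, $N$ is continuous and convex on $\mR_+^2$, and nondecreasing in each variable. Identifying $\mA_n$ with $\mP_n\times\AU$ by Proposition~\ref{prop:polar}, the Finsler structure of \cite{RQ} is
\[
F^{\Phi_1,\Phi_2,\Psi}_{\mA_n}=N\big(F^{\Phi_1}_{\mP_n},F^{\Phi_2}_{\AU}\big).
\]
We can now state and prove \cite[Thm.~4.4]{RQ}, without its assumption that $\Phi_1$ and $\Phi_2$ are smooth.

\begin{theorem}\label{thm:main}
Let $\Phi_1,\Phi_2$ be symmetric gauge functions and $\Psi$ a product function. Let $A,B\in\mA_n$ have symmetric polar decompositions $A=P_AU_AP_A$ and $B=P_BU_BP_B$, and set
\begin{subequations}\label{eq:curves}
\begin{align}
\gamma_{\mP_n}(t)&=P_A(P_A^{-1}P_B^2P_A^{-1})^tP_A=P_A^2e^{t\log(P_A^{-2}P_B^2)},\\
\gamma_{\AU}(t)&=U_A^{1/2}(U_A^{-1/2}U_BU_A^{-1/2})^tU_A^{1/2}=U_Ae^{t\log(U_A^*U_B)} .
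\end{align}
\end{subequations}
Then $\gamma_{\mA_n}(t)=\gamma_{\mP_n}(t)^{1/2}\,\gamma_{\AU}(t)\,\gamma_{\mP_n}(t)^{1/2}$, $t\in[0,1]$, is a geodesic from $A$ to $B$ in $(\mA_n,F^{\Phi_1,\Phi_2,\Psi}_{\mA_n})$, and
\begin{equation}\label{eq:distance}
\begin{aligned}
\delta^{\Phi_1,\Phi_2,\Psi}_{\mA_n}(A,B)
&=\sqrt{\Psi\Big(\delta^{\Phi_1}_{\mP_n}(P_A^2,P_B^2)^2,\ \delta^{\Phi_2}_{\AU}(U_A,U_B)^2\Big)}\\
&=\sqrt{\Psi\Big(\|\log(P_A^{-1}P_B^2P_A^{-1})\|_{\Phi_1}^2,\ \|\log(U_A^*U_B)\|_{\Phi_2}^2\Big)}\\
&=\sqrt{\Psi\Big(\Phi_1\big(\lambda(\log(P_A^{-1}P_B^2P_A^{-1}))\big)^2,\ \Phi_2\big(\varphi(U_A^{-1}U_B)\big)^2\Big)} .
\end{aligned}
\end{equation}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:mean}, $U_A^*U_B\in\Omega_n$. In each line of \eqref{eq:curves} the two expressions agree, because powers respect similarity. Put
\[
Z_1=\log(P_A^{-1}P_B^2P_A^{-1}),\qquad Z_2=\log(U_A^*U_B).
\]

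Let $\gamma$ be any piecewise smooth curve in $\mA_n$ from $A$ to $B$, with components $R(t)\in\mP_n$ and $U(t)\in\AU$. Let $v_1(t)$ and $v_2(t)$ be the speeds \eqref{eq:factors} of these components, and consider
\[
M_1=P_A^{-1}RP_A^{-1},\qquad M_2=U_A^*U .
\]
These are curves of normal matrices starting at $I$. They stay in $\Omega_n$, the first because it is positive definite and the second by Lemma~\ref{lem:mean}. The matrices $Q=M_1^{-1/2}P_A^{-1}R^{1/2}$ and $M_2^{-1/2}$ are unitary, and
\[
M_1^{-1/2}\dot M_1M_1^{-1/2}=Q(R^{-1/2}\dot RR^{-1/2})Q^*,
\qquad \dot M_2=U_A^*\dot U .
\]
Hence $v_j=\|M_j^{-1/2}\dot M_jM_j^{-1/2}\|_{\Phi_j}$, and Proposition~\ref{prop:key} gives
\begin{equation}\label{eq:lower1}
\int_0^1v_j\,dt\ge\|Z_j\|_{\Phi_j},\qquad j=1,2 .
\end{equation}
By Jensen's inequality and the monotonicity of $N$,
\begin{equation}\label{eq:lower2}
\mathcal L(\gamma)=\int_0^1N(v_1,v_2)\,dt
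\ge N\Big(\int_0^1v_1\,dt,\int_0^1v_2\,dt\Big)
\ge N\big(\|Z_1\|_{\Phi_1},\|Z_2\|_{\Phi_2}\big).
\end{equation}

Now take $R=\gamma_{\mP_n}=P_Ae^{tZ_1}P_A$ and $U=\gamma_{\AU}=U_Ae^{tZ_2}$. The first is positive definite. The second is unitary, and it is strictly accretive by Lemma~\ref{lem:mean}. Thus $\gamma_{\mA_n}$ is a smooth curve in $\mA_n$ from $A$ to $B$. For this curve $M_j=e^{tZ_j}$, so $v_j=\|Z_j\|_{\Phi_j}$ is constant, and equality holds in \eqref{eq:lower1} and \eqref{eq:lower2}.

Equality in \eqref{eq:lower2} shows that $\gamma_{\mA_n}$ is a geodesic and gives the second line of \eqref{eq:distance}. Since the components $R$ and $U$ were arbitrary, equality in \eqref{eq:lower1} shows that the distances in the two factors are $\|Z_1\|_{\Phi_1}$ and $\|Z_2\|_{\Phi_2}$, which gives the first line. The third line holds because $Z_1$ is Hermitian and $Z_2$ is skew-Hermitian with eigenvalues $i\varphi(U_A^{-1}U_B)$, so that their singular values are $|\lambda(Z_1)|$ and $|\varphi(U_A^{-1}U_B)|$.
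\end{proof}

\begin{remark}
The proof uses $\Psi$ only through the continuity, convexity and monotonicity of $N$. It therefore applies whenever $N$ is the restriction to $\mR_+^2$ of a norm on $\mR^2$ that is invariant under sign changes. This includes $N(a,b)=a+b$ and $N(a,b)=\max\{a,b\}$, which do not come from product functions.
\end{remark}

\begin{remark}
In the notation of the proof of Proposition~\ref{prop:key}, the exponential metric increasing property says that $\|\dot X\|_\Phi\le\|Y\|_\Phi$ for positive definite $M$. For unitary $M$ the inequality is reversed, since $Y=\int_{-1/2}^{1/2}e^{uX}\dot Xe^{-uX}\,du$ is then an average of unitary conjugates of $\dot X$. The weaker bound $\|\Delta(\dot X)\|_\Phi\le\|Y\|_\Phi$ holds in both cases, which is why one argument serves both factors.
\end{remark}

\section{Conclusions}\label{sec:conclusions}

The geodesic and the distance formula of Ringh and Qiu follow from the pinching inequality, Euler's integral for $z^t$ and Jensen's inequality, for any two unitarily invariant norms and any product function. As in \cite{RQ}, the theorem provides one geodesic between two given points and does not assert uniqueness. Normality is used in the proof of Proposition~\ref{prop:key}, so the argument leaves open the question at the end of \cite{RQ}, which concerns a metric on $\mA_n$ defined without the product structure.

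\appendix

\section{A technical result from Section~\ref{sec:geodesics}}\label{app}

\begin{lemma}\label{lem:N}
If $\Psi$ is a product function, then $N(a,b)=\sqrt{\Psi(a^2,b^2)}$ is continuous and convex on $\mR_+^2$, and nondecreasing in each variable.
\end{lemma}

\begin{proof}
Continuity follows from ii) and iii). Denote partial derivatives by subscripts, and put $D=\Psi_1\Psi_2-2\Psi\Psi_{12}$. Homogeneity gives Euler's identities
\[
x_1\Psi_1+x_2\Psi_2=\Psi,\qquad x_1\Psi_{12}+x_2\Psi_{22}=0 .
\]
In particular $\Psi_1(1,0)=\Psi(1,0)>0$, $\Psi_2(0,1)=\Psi(0,1)>0$ and $\Psi_{12}(1,0)=0$. The set $\mR_+^2\setminus\{0\}$ is connected, so iv) forces $\Psi_1,\Psi_2>0$ on it, and $N$ is nondecreasing in each variable. It follows that $D(1,0)>0$, and v) forces $D>0$ on the same set.

Let $g(s)=N(1,s)$. With $\Psi$ and its derivatives evaluated at $(1,s^2)$, we have $g'=s\Psi_2\Psi^{-1/2}$ and, by Euler's identities,
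\[
g''=\Psi^{-3/2}\big(\Psi_2(\Psi-s^2\Psi_2)+2s^2\Psi\Psi_{22}\big)=\Psi^{-3/2}D>0 .
\]
Thus $g$ is convex. Its perspective $a\,g(b/a)=N(a,b)$ is then convex for $a>0$, and by continuity on all of $\mR_+^2$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ALR}
E.~Andruchow, G.~Larotonda, and L.~Recht.
Finsler geometry and actions of the $p$-Schatten unitary groups.
\emph{Trans. Amer. Math. Soc.}, 362(1):319--344, 2010.

\bibitem{ALV}
J.~Antezana, G.~Larotonda, and A.~Varela.
Optimal paths for symmetric actions in the unitary group.
\emph{Comm. Math. Phys.}, 328(2):481--497, 2014.

\bibitem{BhatiaMA}
R.~Bhatia.
\emph{Matrix Analysis}.
Springer, 1997.

\bibitem{BhatiaPD}
R.~Bhatia.
\emph{Positive Definite Matrices}.
Princeton University Press, 2007.

\bibitem{Drury}
S.~Drury.
Principal powers of matrices with positive definite real part.
\emph{Linear Multilinear Algebra}, 63(2):296--301, 2015.

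\bibitem{Kato}
T.~Kato.
\emph{Perturbation Theory for Linear Operators}.
Springer, 1995.

\bibitem{Lar19}
G.~Larotonda.
Metric geometry of infinite-dimensional Lie groups and their homogeneous spaces.
\emph{Forum Math.}, 31(6):1567--1605, 2019.

\bibitem{Lar26}
G.~Larotonda.
Short curves in homogeneous spaces of the unitary group for unitarily invariant norms.
arXiv:2610.31535, 2026.

\bibitem{Okada}
T.~Okada.
Minkowskian product of Finsler spaces and Berwald connection.
\emph{J. Math. Kyoto Univ.}, 22(2):323--332, 1982.

\bibitem{RMF}
M.~Ra\"{\i}ssouli, M.~S. Moslehian, and S.~Furuichi.
Relative entropy and Tsallis entropy of two accretive operators.
arXiv:1705.07042, 2017.

\bibitem{RQ}
A.~Ringh and L.~Qiu.
Finsler geometries on strictly accretive matrices.
arXiv:2011.13575, 2020.

\bibitem{WCKQ}
D.~Wang, W.~Chen, S.~Z. Khong, and L.~Qiu.
On the phases of a complex matrix.
\emph{Linear Algebra Appl.}, 593:152--179, 2020.

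\end{thebibliography}

\end{document}
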